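# Optimal Inputs for Learning Kernels in Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a kernel is learned from input–output pairs, the inputs determine the exploration measure, the normal operator, and hence the data-adaptive RKHS prior. We ask how well-posed the problem can be made by choosing the inputs. For $n\times n$ Toeplitz matrices and $N\ge3$ inputs with entries in $[-1,1]$, we prove that the best possible smallest eigenvalue of the normal operator is
$$n^{2-1/N}\Big(1+\frac{\log n}{N}\Big)^{1-1/N}$$
up to absolute constants. The same holds for all $N\ge2$ when the error is measured in the normalized Frobenius norm. Thus, although two inputs identify the kernel, order $\log n$ inputs are necessary and sufficient to reach the large-sample order $n^2$. For fixed $N$, Golay sequences and white noise miss the optimum by a power of $n$. The upper bound follows from a determinant inequality for polynomial relations among the inputs. It is attained by flat polynomials placed at geometrically spaced scales and linked by exponential sweeps.

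**Keywords:** exploration measure, data-adaptive prior, Toeplitz matrix, optimal design, Sylvester matrix, flat polynomials

**2020 Mathematics Subject Classification:** 62K05, 62F15, 15B05, 42A05

## 1 Introduction

In learning a kernel in an operator, the inputs decide how ill-posed the problem is. Chada, Lang, Lu and Wang [3] express this through two objects built from the inputs. The exploration measure $\rho$ gives the norm in which the kernel is estimated. The normal operator $\mathcal L_{\overline G}$ on $L^2_\rho$ gives the covariance of their prior. They show that the resulting posterior mean has a small noise limit, and their $2\times2$ Toeplitz examples show that the spectrum of $\mathcal L_{\overline G}$ varies greatly between datasets.

The small noise limit still amplifies model error, by a factor set by the smallest eigenvalue of $\mathcal L_{\overline G}$. No choice of prior reduces this factor in the worst case, but a choice of inputs can. This leads to our question: *how large can $N$ bounded inputs make the smallest eigenvalue of the normal operator?*

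We answer it for Toeplitz matrices, with constants that depend on neither the matrix size nor the number of inputs.

### 1.1 Problem setup

Let $n\ge2$ and $R_\phi(i,j)=\phi(i-j)$ for $0\le i,j<n$. The kernel $\phi\in\mathbb R^{2n-1}$ is learned from
$$f^k=R_\phi u^k+\eta^k+\xi^k,\qquad 1\le k\le N,$$
where $\eta^k$ is Gaussian noise of level $\sigma$ and $\xi^k$ is model error. A *design* is a family $u=(u^1,\dots,u^N)$ of inputs in $[-1,1]^n$, not all zero. Its exploration measure and normal operator are defined by
$$\rho(r)=\frac1{nW}\sum_{i-j=r}\alpha_j,\qquad \alpha_j=\frac1N\sum_k|u^k_j|,\qquad W=\sum_j\alpha_j,\tag{1.1}$$
$$\langle\mathcal L_{\overline G}\phi,\phi\rangle_{L^2_\rho}=\frac1N\sum_k\|R_\phi u^k\|^2.\tag{1.2}$$
Let $\lambda(u)$ be the smallest eigenvalue of $\mathcal L_{\overline G}$ on $L^2_\rho$.

Since $\rho$ varies with the design, we also use a common reference measure. All designs with entries $\pm1$ have the triangular exploration measure $\rho_\triangle(r)=(n-|r|)/n^2$, for which $\|\phi\|_{L^2_{\rho_\triangle}}=\|R_\phi\|_F/n$. For any design, let $\lambda_\triangle(u)$ be the smallest eigenvalue when $\rho_\triangle$ replaces $\rho$ in (1.2).

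Two examples fix the scale. The first and last coordinate vectors give $\mathcal L_{\overline G}=nI$. Independent random signs give $\mathcal L_{\overline G}\to n^2I$ as $N\to\infty$.

### 1.2 Proposed: multiscale inputs

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Put
$$\Gamma(n,N)=n^{2-1/N}\Big(1+\frac{\log n}{N}\Big)^{1-1/N}.$$

**Theorem 1.1 (Optimal order of the smallest eigenvalue).** *Let $n,N\ge2$.*

*(a) Every design satisfies $\lambda(u)\le5\,\Gamma(n,N)$ and $\lambda_\triangle(u)\le5\,\Gamma(n,N)$.*

*(b) Some design satisfies $\lambda_\triangle(u)\gtrsim\Gamma(n,N)$. If $N\ge3$, the same design satisfies $\lambda(u)\gtrsim\Gamma(n,N)$.*

For example, the best three inputs give $\lambda\asymp n^{5/3}(\log n)^{2/3}$. With $t=N^{-1}\log n$ we have $e^{-t}\le\Gamma/n^2\le(1+t)e^{-t}$. Hence the order $n^2$ is attainable exactly when $N\gtrsim\log n$.

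The upper bound reflects a conflict between two parts of the matrix. The long diagonals require inputs with large power at every frequency. Such inputs necessarily resolve the short diagonals near the corners poorly. The optimal design balances the two effects by assigning to each input its own range of distances from the corner.

Section 2 relates $\lambda(u)$ to the posterior and rewrites the problem in terms of polynomials. Section 3 proves the upper bound and applies it to white inputs. Section 4 constructs the optimal designs and states the limitations of the result. Section 5 concludes, and Appendix A proves a lemma on sweeps.

### 1.3 Related work

**Learning kernels in operators.** The exploration measure and the data-adaptive RKHS are developed in [10, 3]. Zhang, Wang and Lu [15] prove minimax rates as the sample size grows, given the spectral decay of the population normal operator. Wang, Lu and Yu [14] relate that decay to the roughness of the inputs. Here the number of inputs is finite, and we optimize over all bounded inputs.

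**Matrix recovery from matrix–vector products.** The closest result is due to Halikias and Townsend [8]. They show that two products determine a Toeplitz matrix, and they identify the linear system as a Sylvester system. Amsel et al. [1] give randomized approximation algorithms for general linear families. To our knowledge, the best stability attainable with $N$ products has not been studied before.

**Input design.** Maximizing the smallest eigenvalue of an information matrix is the classical E-optimality criterion. See [13] for its use in system identification under a power constraint, and [11] for numerical design under amplitude constraints. Complementary sequences [7] and exponential sweeps [4] are standard test signals. Our construction uses sweeps together with the flat polynomials of Balister, Bollobás, Morris, Sahasrabudhe and Tiba [2].

**Polynomial equations.** Fricain, Hartmann, Ross and Timotin [6] bound solutions of Bézout's identity and inverses of Sylvester matrices for a given pair of polynomials. We need the optimal dependence on the degree and on the number of polynomials. Section 3 uses the classical proportionality of complementary minors of dual polynomial matrices [5]. The two-input case in Section 4.3 uses the Koszul correction familiar from corona problems.

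## 2 The normal operator and polynomial equations

### 2.1 What the smallest eigenvalue measures

Let $\mathcal R\phi=(R_\phi u^k)_k$, and give the outputs the norm $\|f\|^2=\frac1N\sum_k\|f^k\|^2$. Then $\mathcal L_{\overline G}=\mathcal R^*\mathcal R$. In the normalization of [3], the prior $\mathcal N(0,\lambda_*^{-1}\mathcal L_{\overline G})$ gives the posterior covariance and mean
$$\mathcal Q_1=\sigma^2(\mathcal L_{\overline G}^2+\sigma^2\lambda_*)^{-1}\mathcal L_{\overline G},\qquad \mu_1=\sigma^{-2}\mathcal Q_1\mathcal R^*f.$$

**Proposition 2.1 (Stability of the small noise limit).** *Let $\lambda(u)>0$, fix $\lambda_*>0$, and let $\sigma\to0$. Then $\sigma^{-2}\|\mathcal Q_1\|\to1/\lambda(u)$, and $\mu_1$ has a limit $\widehat\phi$ satisfying*
$$\sup_{\phi,\ \|\xi\|\le1}\|\widehat\phi-\phi\|^2_{L^2_\rho}=1/\lambda(u).$$
*No estimator based on $\mathcal R\phi+\xi$ has a smaller supremum.*

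*Proof.* We have $\sigma^{-2}\mathcal Q_1\to\mathcal L_{\overline G}^{-1}$, so $\widehat\phi=\phi+\mathcal L_{\overline G}^{-1}\mathcal R^*\xi$. The operator $\mathcal L_{\overline G}^{-1}\mathcal R^*$ has squared norm $1/\lambda(u)$. Let $\psi$ be a unit eigenvector for $\lambda(u)$. Both kernels $\pm\lambda(u)^{-1/2}\psi$ produce zero data under model errors of norm one, which proves the last claim. ∎

Theorem 1.1 therefore gives the order of the smallest worst-case error over all designs and all estimators.

### 2.2 Inputs as polynomials

We identify a real sequence $(g_j)$ with the series $g(z)=\sum_jg_jz^j$. Table 1 lists the notation.

| Notation | Meaning |
|---|---|
| $S$ | backward shift on $\ell^2=\ell^2(\mathbb N_0)$, so that $(g(S)x)_i=\sum_jg_jx_{i+j}$ |
| $\lVert x\rVert$, $\lVert x\rVert_I$ | $\ell^2$ norm, and the same norm over the integers in $I$ |
| $\lVert g\rVert_\infty$ | maximum modulus on the unit circle |
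| $\int$ without limits | average over the unit circle |
| $\mathcal J(x)$ | $\sum_l l\,x_l^2=\sum_{t\ge1}\lVert S^tx\rVert^2$ |

*Table 1. Notation for sequences and polynomials.*

If the rows $i\in I$ of $g(S)x$ involve only entries of $x$ in $I'$, then $\|g(S)x\|_I\le\|g\|_\infty\|x\|_{I'}$. We use this often. In particular, $\mathcal J(g(S)x)\le\|g\|_\infty^2\mathcal J(x)$.

Put $x_l=\phi(n-1-l)$ for $0\le l\le2n-2$, and $x_l=0$ afterwards. Then $(R_\phi u^k)_{n-1-i}=(u^k(S)x)_i$, and
$$\|R_\phi u^k\|=\|u^k(S)x\|_{[0,n)},\qquad \|\phi\|_{L^2_\rho}^2=\frac1{nW}\sum_lw_lx_l^2,\qquad w_l=\sum_{\substack{i+j=l\\0\le i,j<n}}\alpha_j.\tag{2.1}$$
The triangular measure corresponds to $\alpha_j\equiv1$, $W=n$ and $w_l=\min(l+1,2n-1-l)$.

**Lemma 2.2 (Duality).** *Let $v_1,\dots,v_N$ be real polynomials and $\mu>0$. Suppose that the left side of*
$$\sum_k\|v_k(S)x\|_{[0,n)}^2\ge\mu\sum_lw_lx_l^2\tag{2.2}$$
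*involves only entries with $w_l>0$. Then (2.2) holds for all $x$ if and only if every $h$ supported in $\{l:w_l>0\}$ can be written as*
$$h=\sum_kv_kp_k,\qquad \deg p_k<n,\qquad \sum_k\|p_k\|^2\le\mu^{-1}\sum_lh_l^2/w_l.$$
*The $p_k$ can be chosen linear in $h$. The same holds with full $\ell^2$ norms in (2.2) and $h,p_k\in\ell^2$, for any weights bounded above and away from zero.*

*Proof.* The identity $\sum_ip_i(v(S)x)_i=\sum_l(vp)_lx_l$ shows that $(p_k)\mapsto\sum_kv_kp_k$ is the adjoint of $x\mapsto(v_k(S)x)_k$. An operator between Hilbert spaces is bounded below by $\sqrt\mu$ exactly when its adjoint is onto and its minimum-norm right inverse has norm at most $\mu^{-1/2}$. ∎

## 3 The limit of exploration and the risk in white inputs

### 3.1 A bound for all designs

Collect the inputs in the vector polynomial $\mathbf u(z)=N^{-1/2}(u^1(z),\dots,u^N(z))^\top=\sum_j\mathbf u_jz^j$. Put
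$$\mathcal M=\exp\int\log|\mathbf u|^2,\qquad \ell=1+\frac{\log_2n}{N-1}.$$
Thus $\mathcal M$ is the geometric mean of the power spectrum of the design. The next theorem shows that a good design can have neither a small nor a large $\mathcal M$.

**Theorem 3.1 (Two competing bounds).** *For $N\ge2$, both $\lambda=\lambda(u)$ and $\lambda=\lambda_\triangle(u)$ satisfy*
$$\lambda\le n\mathcal M\qquad\text{and}\qquad\lambda\le n^2\ell\,(2/\mathcal M)^{1/(N-1)}.\tag{3.1}$$

*Proof.* In both cases $|\mathbf u_j|^2\le\alpha_j\le1$, and this is all we use about $\alpha$. Assume $\lambda>0$ and put $\mu=\lambda/(nW)$, so that (2.2) holds for the components of $\mathbf u$. We may assume $\alpha_0>0$. Otherwise shift $\alpha$ and the inputs to the left, which only relabels $x$ and changes neither $\lambda$ nor $\mathcal M$.

*Step 1: exponential kernels.* Inequality (2.2) extends to complex $x$. Taking $x_l=z^l$ for $l\le 2n-2$ and cancelling $\sum_{i<n}|z|^{2i}$ gives
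$$|\mathbf u(z)|^2\ge\mu\sum_j\alpha_j|z|^{2j},\qquad z\in\mathbb C.$$
On the unit circle this yields $\mathcal M\ge\mu W=\lambda/n$, the first bound. It also shows that $\mathbf u$ never vanishes and, at $z=0$, that $\mu\le1$.

*Step 2: small relations among the inputs.* Let the columns of $V\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis of $\mathbf u_0^\perp$. For $c\in\mathbb R^{N-1}$, apply Lemma 2.2 to the polynomial $h=-z^{-1}\mathbf u(z)^\top Vc$. This is allowed because $w_l\ge\alpha_0>0$ for $l<n$. By linearity in $c$, we obtain a real $N\times(N-1)$ matrix polynomial $Y$ with
$$\mathbf u^\top(V+zY)=0,\qquad \int Y^*Y\preceq\mu^{-1}G,\qquad G=\sum_{l=0}^{n-2}G_l,\quad G_l=\frac{V^\top\mathbf u_{l+1}\mathbf u_{l+1}^\top V}{w_l}.$$
Put $Z=V+zY$. Since $\mu\le1$,
$$\int Z^*Z=I+\int Y^*Y\preceq\mu^{-1}(I+G).$$

*Step 3: the relations have large volume.* The vector of signed maximal minors of $Z$ annihilates $Z$, as does $\mathbf u$. Since $Z$ has rank $N-1$ near $z=0$, this vector equals $p\,\mathbf u$ for a rational function $p$. As $\mathbf u$ never vanishes, $p$ is a polynomial.

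The Cauchy–Binet formula gives $\det Z^*Z=|p|^2|\mathbf u|^2$. In particular, $|p(0)|\,|\mathbf u_0|=1$. Subharmonicity of $\log|p|$ and concavity of $\log\det$ now give
$$\frac{\mathcal M}{|\mathbf u_0|^2}\le\exp\int\log\det Z^*Z\le\det\int Z^*Z\le\mu^{-(N-1)}\det(I+G).\tag{3.2}$$

*Step 4: the exploration weights telescope.* For $l<n$ we have $w_l=\alpha_0+\dots+\alpha_l$. Thus $\operatorname{tr}G_l\le t_l:=\alpha_{l+1}/w_l$, and $1+t_l=w_{l+1}/w_l$. Let $L$ be the first index below $n$ with $w_L\ge1$, or $L=n-1$ if there is none. Then $w_L\le2$.

For $l\ge L$ we have $t_l\le1$, so $t_l\le\log_2(1+t_l)$. Hence $\sum_{l\ge L}\operatorname{tr}G_l\le\log_2n$, and the AM–GM inequality gives
$$\det\Big(I+\sum_{l\ge L}G_l\Big)\le\ell^{N-1}.$$
Each $G_l$ has rank at most one, so adding it to a matrix $\succeq I$ multiplies the determinant by at most $1+t_l$. Therefore
$$\det(I+G)\le\ell^{N-1}w_L/w_0\le2\ell^{N-1}/\alpha_0.$$
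Since $|\mathbf u_0|^2\le\alpha_0$, (3.2) gives $\mathcal M\le2(\ell/\mu)^{N-1}$. The second bound follows from $\lambda\le n^2\mu$. ∎

*Proof of Theorem 1.1(a).* Multiply the first bound in (3.1) by the $(N-1)$-th power of the second. This gives $\lambda^N\le2n^{2N-1}\ell^{N-1}$. Finally, $\ell\le3(1+N^{-1}\log n)$ and $3\sqrt2<5$. ∎

### 3.2 The risk in white inputs

A natural way to probe a convolution is to use inputs of full power and nearly flat spectrum. Theorem 3.1 shows that this is far from optimal here.

**Corollary 3.2 (White inputs are suboptimal).** *Let $N\ge2$, and let $\lambda$ be $\lambda(u)$ or $\lambda_\triangle(u)$.*

*(a) If the inputs form a complementary set, meaning that $\frac1N\sum_k|u^k(z)|^2=n$ on the unit circle, then $\lambda\le2\ell\,n^{2-1/(N-1)}$.*

*(b) If all entries are independent and uniform on $[-1,1]$, then $\lambda\le C_\delta\,\ell\,n^{2-1/(N-1)}$ with probability at least $1-\delta$. Here $C_\delta$ depends only on $\delta\in(0,1)$.*

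*Proof.* In (a) we have $\mathcal M=n$.

In (b), fix $k$ and $|z|=1$. Either the real or the imaginary part of $u^k(z)$ has variance at least $n/6$. Its density is log-concave, hence $O(n^{-1/2})$. So $\mathbb P(|u^k(z)|\le t\sqrt n)\lesssim t$, and $\mathbb E\log^+(n/|u^k(z)|^2)\lesssim1$. By the AM–GM inequality,
$$\log(n/\mathcal M)\le\frac1N\sum_k\int\log^+(n/|u^k|^2).$$
Markov's inequality gives $\mathcal M\ge e^{-O(1/\delta)}n$ with probability at least $1-\delta$. In both cases, apply the second bound in (3.1). ∎

For fixed $N$, these designs lose a factor of at least $n^{1/(N(N-1))-o(1)}$ against $\Gamma(n,N)$. For instance, a Golay pair has $\lambda_\triangle\lesssim n\log n$, whereas the best pair has $\lambda_\triangle\asymp n^{3/2}\sqrt{\log n}$.

## 4 Multiscale inputs

We first describe the idea. A flat polynomial with bounded coefficients on $[M,2M)$ acts roughly like $\sqrt M z^M$. It reads the entries $x_l$ with $l\gtrsim M$ at power $M$. If we accept a loss $\Lambda$ against the weight $w_l\approx l$, it suffices up to $l=\Lambda M$, where the next input takes over. With $N$ inputs this reaches $n=\Lambda^N$, which explains the exponent $1/N$.

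The logarithm comes from the unused positions between consecutive scales. A weak sweep placed there raises the power of an input from $M$ to $TM$, where $T\asymp\log\Lambda$. The sweep also introduces a delay, which hides some entries. These are recovered from the next input, which carries the same sweep at full amplitude. The reach becomes $n=\Lambda^NT^{N-1}$.

### 4.1 Flat polynomials and sweeps

By [2, Theorem 1.1], there are absolute constants $c_0,C_0>0$ with the following property. For every $M\ge3$, some polynomial $P$ of degree $M-1$ with coefficients $\pm1$ satisfies
$$c_0\sqrt M\le|P(z)|\le C_0\sqrt M\qquad(|z|=1).\tag{4.1}$$
The next lemma shows that a flat polynomial can be inverted almost locally.

**Lemma 4.1 (Local inversion).** *Let $d,l\ge1$ be integers. Let $g$ be a real polynomial of degree at most $d$ with $0<\gamma\le|g|\le\beta\gamma$ on the unit circle, and put $\kappa=1-\beta^{-2}$. The following hold for all $x\in\ell^2$.*

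*(a) For $t\ge0$, $\ \|S^{t+ld}x\|\le\kappa^l\|S^tx\|+\gamma^{-1}\|S^tg(S)x\|$.*

*(b) For $0\le t_0\le t_1$,*
$$\sum_{t=t_0}^{t_1}\|S^tx\|^2\le2\beta^4\Big(d\|S^{t_0}x\|^2+\gamma^{-2}\sum_{t=t_0}^{t_1}\|S^tg(S)x\|^2\Big).$$

*(c) If $I\subset[ld,\infty)$ and $I^+=I+[-ld,ld]$, then $\|x\|_I\le\kappa^l\|x\|_{I^+}+\gamma^{-1}\|g(S)x\|_{I^+}$.*

*Proof.* Put $r=z^{ld}\big(1-(\beta\gamma)^{-2}g(z)g(1/z)\big)^l$. Then $z^{ld}=r+hg$, where $r$ and $h$ are polynomials of degree at most $2ld$. On the unit circle, $z^{-ld}r\in[0,\kappa^l]$. Hence $\|r\|_\infty\le\kappa^l$ and $\|h\|_\infty\le1/\gamma$. Substituting $S$ for $z$ proves (a) and (c).

For (b), bound the first $d$ terms by $\|S^{t_0}x\|^2$ and apply (a) with $l=1$ to the others. If $X^2$ and $Y^2$ denote the sums on the left and right of (b), we get $X\le\sqrt d\,\|S^{t_0}x\|+\kappa X+Y/\gamma$, which gives the claim. ∎

In every application, $\beta$ is an absolute constant, and so is $\kappa<1$.

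From now on, $Q\ge Q_0$ is a real parameter and $T=\pi^{-1}\log Q$, where $Q_0$ is a sufficiently large absolute constant. Hidden constants do not depend on $Q$. The next lemma is proved in Appendix A.

**Lemma 4.2 (Exponential sweep).** *For each integer $M\ge1$ there are real polynomials $a$ and $s$ with the following properties.*

*(a) The coefficients of $a$ and of $sa$ are $O(1)$ and are supported in $[Q^2M/2,\,3Q^3M]$.*

*(b) On the unit circle, $|a|^2\lesssim TQ^3M$, $\ |s|\le1/Q$, and $\frac12\sqrt{TM}\le|sa|\le2\sqrt{TM}$.*

*(c) For every $\psi$ supported in $[0,Q^4M]$ and every $y\in\ell^2$,*
$$\mathcal J(\psi)\lesssim\frac{\mathcal J\big((sa)(S)\psi\big)}{TM}+M\|y\|^2+Q^3M\|\psi+s(S)y\|^2.$$

### 4.2 Inputs for one corner

In this subsection and the next, assume that $n=Q^{5N}/T$ with $Q\ge Q_0$. Put
$$\Lambda=Q^5/T,\qquad M_k=\lfloor Q^{5(k-1)}\rfloor,\qquad M=M_N.$$
Then $M_1=1$, $\ Q^5/2\le M_{k+1}/M_k\le2Q^5$, and $\Lambda M\le n\le2\Lambda M$.

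For $1\le k<N$, let $a_k,s_k$ be given by Lemma 4.2 at scale $M_k$. For $2\le k\le N$, let $P_k$ be any real polynomial with
$$\deg P_k<3M_k,\qquad \tfrac12c_0\sqrt{M_k}\le|P_k|\le2C_0\sqrt{M_k}\ \text{ on the unit circle}.\tag{4.2}$$
Define
$$g_1=1,\qquad g_k=a_{k-1}+z^{M_k}P_k\quad(k\ge2),$$
$$F_k=g_k+s_ka_k\quad(k<N),\qquad F_N=g_N.$$

For large $Q_0$, Lemma 4.2(b) gives $\|a_k\|_\infty^2\le M_{k+1}/Q$. It follows that, on the unit circle,
$$|g_k|\asymp\sqrt{M_k},\quad\deg g_k\le4M_k,\qquad\text{and for }k<N,\qquad |F_k|\asymp\sqrt{TM_k},\quad\deg F_k\le3Q^3M_k.$$
In particular,
$$\|a_k\|_\infty^2\le M_{k+1}/Q,\qquad\|F_k\|_\infty^2\le M_{k+1}/Q\qquad(k<N).\tag{4.3}$$

**Proposition 4.3 (One corner).** *For all $x\in\ell^2$,*
$$\sum_l\min(l+1,n)\,x_l^2=\sum_{0\le t<n}\|S^tx\|^2\lesssim\Lambda\sum_{k=1}^N\|F_k(S)x\|^2.$$

*Proof.* Let $L_k=\lfloor Q^4M_k\rfloor$. For $k\le N$ put
$$\epsilon_k=\|F_k(S)x\|,\qquad \omega_k=\|g_k(S)x\|,\qquad \tau_k=\sqrt{M_k}\,\|S^{M_k}x\|,$$
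and for $k<N$ put
$$\nu_k=\|a_k(S)x\|,\qquad\zeta_k=\sqrt{M_{k+1}}\,\|S^{L_k}x\|.$$
Write $|\epsilon|,|\omega|,\dots$ for the Euclidean norms over $k$.

*Step 1: the tails at the hand-over points.* For $k<N$, apply Lemma 4.1(a) to $F_k$ with $t=M_k$, $d=\lfloor3Q^3M_k\rfloor$ and $l=\lfloor Q/4\rfloor$. We have $t+ld\le L_k\le M_{k+1}$ and $\sqrt{2Q^5}\,\kappa^l\le\frac12$. Hence
$$\tau_{k+1}\le\zeta_k\le\tfrac12\tau_k+O(\sqrt\Lambda)\,\epsilon_k.$$
Also $\tau_1\le\|x\|=\omega_1$. Taking norms over $k$ gives $|\tau|+|\zeta|\lesssim|\omega|+\sqrt\Lambda|\epsilon|$.

The definitions of $g_{k+1}$ and $F_k$ give
$$\nu_k\le\omega_{k+1}+2C_0\tau_{k+1},\qquad\omega_k\le\epsilon_k+\nu_k/Q,\qquad\omega_N=\epsilon_N.$$
Thus $|\nu|\lesssim|\omega|+\sqrt\Lambda|\epsilon|$ and $|\omega|\le|\epsilon|+|\nu|/Q$. For large $Q_0$ we conclude that
$$|\omega|+|\tau|+|\nu|+|\zeta|\lesssim\sqrt\Lambda\,|\epsilon|.\tag{4.4}$$

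*Step 2: between two scales.* Fix $k<N$. Let $x'$ equal $x$ on $[0,L_k)$ and vanish elsewhere, so that $\|x-x'\|=\zeta_k/\sqrt{M_{k+1}}$. Put
$$\psi=g_k(S)x',\qquad y=a_k(S)x',\qquad e=F_k(S)x'=\psi+s_k(S)y.$$
These sequences are supported in $[0,L_k)$, and
$$\|y\|\le\nu_k+\zeta_k,\qquad\|e\|\lesssim\epsilon_k+\Lambda^{-1/2}\zeta_k.$$
Polynomials in $S$ commute, so $(s_ka_k)(S)\psi=g_k(S)(e-\psi)$. Therefore
$$\mathcal J\big((s_ka_k)(S)\psi\big)\lesssim M_k\big(\mathcal J(\psi)+L_k\|e\|^2\big).$$
Lemma 4.2(c) now gives
$$\mathcal J(\psi)\lesssim T^{-1}\mathcal J(\psi)+M_k\|y\|^2+Q^4M_k\|e\|^2.$$
The first term on the right is absorbed when $Q_0$ is large. Since $Q^4\le\Lambda$, we obtain
$$\mathcal J(\psi)\lesssim M_k(\nu_k^2+\zeta_k^2+\Lambda\epsilon_k^2).$$

Apply Lemma 4.1(b) to $g_k$ and $x'$ with $t_0=M_k$ and $d=4M_k$. Using $\|S^tx\|^2\le\|S^tx'\|^2+\|x-x'\|^2$, we get
$$\sum_{M_k\le t<M_{k+1}}\|S^tx\|^2\lesssim\tau_k^2+M_k^{-1}\mathcal J(\psi)+\zeta_k^2\lesssim\tau_k^2+\nu_k^2+\zeta_k^2+\Lambda\epsilon_k^2.\tag{4.5}$$

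*Step 3: summation.* Lemma 4.1(b) for $g_N=F_N$ gives $\sum_{M\le t<n}\|S^tx\|^2\lesssim\tau_N^2+\Lambda\epsilon_N^2$. The term $t=0$ equals $\omega_1^2$. Add these to (4.5) for all $k<N$, and use (4.4). ∎

### 4.3 Inputs for the whole matrix

The actual problem has two corners, and each input yields only $n$ equations. We also need inputs with a large sum of absolute values, so that $\rho\lesssim\rho_\triangle$. For $N\ge3$ we arrange this by making one input essentially periodic.

**Proposition 4.4 (Two corners).** *There are real polynomials $v_k=\sum_{j<n}v_{k,j}z^j$, $1\le k\le N$, with the following properties.*

*(a) $\sum_k|v_{k,j}|\lesssim1$ for every $j$.*

*(b) If $N\ge3$, then $\sum_j|v_{N,j}|\ge n/2$.*

*(c) For every $x$ supported in $[0,2n-2]$,*
$$B^2:=\sum_l\min(l+1,2n-1-l)\,x_l^2\lesssim\Lambda E^2,\qquad E^2:=\sum_k\|v_k(S)x\|^2_{[0,n)}.$$

In the proof, $P$ has degree $M-1$ and is as in (4.1). For $2\le k<N$, we take $P_k$ of degree $M_k-1$, also as in (4.1). Write $g^\vee=z^{n-1}g(1/z)$. Replacing every $v_k$ by $v_k^\vee$ and $x_l$ by $x_{2n-2-l}$ changes neither $B$ nor $E$.

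*Proof for $N\ge3$.* Put $a=a_{N-1}$. Choose $D\in[3M,4M)$ with $D\equiv n\pmod M$, and let $q=n-D+M$, a multiple of $M$. Take
$$F_N=a+z^MP+z^{D-1}a(1/z).$$
We have $\deg a\le6M/Q^2$. Together with (4.3), this shows that both $F_N$ and its reversal $z^{D-1}F_N(1/z)$ have the form $a+z^MP_N$, with $P_N$ satisfying (4.2). Define
$$v_1=F_1+F_1^\vee+z^{\lfloor n/4\rfloor}P,\qquad v_2=F_2+F_2^\vee+z^{\lfloor3n/4\rfloor}P,$$
$$v_k=F_k+F_k^\vee\quad(2<k<N),\qquad v_N=F_N\,\frac{1-z^q}{1-z^M}.$$
All degrees are below $n$.

*Step 1: the coefficients.* For $k<N$, the block $z^{M_k}P_k$ lies in $[M_k,2M_k)$, while $a_k$ and $s_ka_k$ lie in $[2M_k,M_{k+1})$. At most four translates of $F_N$ overlap in $v_N$. Each position thus meets $O(1)$ pieces with bounded coefficients, which proves (a).

The translates of $z^MP$ fill $q\ge n-3M$ positions of $v_N$ with signs. The translates of the two sweeps alter at most $12q/Q^2$ of them. This proves (b).

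*Step 2: the long diagonals.* Put $E'=E+B/\sqrt{Q\Lambda}$ and $I=[0.1n,\,2n-2-0.1n]$. We claim that
$$\sqrt M\,\|x\|_I\lesssim E'.\tag{4.6}$$
Recall that $M/n\le1/\Lambda$ is as small as we wish. Consider the rows $i\in[0.02n,0.98n]$ of $v_1(S)x$, of $v_2(S)x$, and of
$$(1-S^M)v_N(S)x=(1-S^q)F_N(S)x.$$
Each of these three vectors has norm at most $2E$. They involve only entries of $x$ in $[0.02n,1.99n]$, where $x$ has norm $O(B/\sqrt n)$. By (4.3), the terms coming from $F_1$, $F_2$, $a$ and their reversals therefore have norm
$$O\big(\sqrt{M/Q}\cdot B/\sqrt n\big)=O\big(B/\sqrt{Q\Lambda}\big).$$

Let $y=P(S)x$. The rows of $v_1$ and $v_2$ give $\|y\|_{[0.3n,1.7n]}\lesssim E'$. The rows of $v_N$ give
$$\sum_{0.02n\le i\le0.98n}(y_{i+M}-y_{i+M+q})^2\lesssim E'^2.$$
Since $n-3M\le q\le n$, this sum pairs every index in $[0.03n,0.3n]\cup[1.7n,1.97n]$ with an index in $[0.3n,1.7n]$. Hence $\|y\|_{[0.03n,1.97n]}\lesssim E'$.

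Apply Lemma 4.1(c) to $P$ with $d=M$ and $l=\lfloor n/(100M)\rfloor$. It gives $\sqrt M\|x\|_I\lesssim\kappa^lB/\sqrt\Lambda+E'$. Since $l\gtrsim\Lambda$, we have $\kappa^l\le Q^{-1/2}$, and (4.6) follows.

*Step 3: the corners.* Let $x'$ equal $x$ on $[0,n/2)$ and vanish elsewhere. Put $\tilde v_k=v_k$ for $k<N$, and $\tilde v_N=(1-z^M)v_N$. The sequence $F_k(S)x'$ vanishes in the rows $i\ge n/2$, and
$$F_k(S)x'=\tilde v_k(S)x-F_k(S)(x-x')-(\tilde v_k-F_k)(S)x.$$
Each $\tilde v_k-F_k$ is supported in $[n/5,n+M]$. So, in the rows $i<n/2$, the last two terms involve only entries of $x$ in $I$. By (4.3) and the geometric growth of $M_k$,
$$\sum_k\big(\|F_k\|_\infty^2+\|\tilde v_k-F_k\|_\infty^2\big)\lesssim M.$$
With (4.6), this gives $\sum_k\|F_k(S)x'\|^2\lesssim E'^2$. Proposition 4.3 then yields
$$\sum_{l<n/2}(l+1)x_l^2\lesssim\Lambda E'^2.$$

The same argument applies to the reversed inputs, with $z^{D-1}F_N(1/z)$ in place of $F_N$, and bounds the other corner. The remaining entries lie in $I$ and contribute at most $n\|x\|_I^2\lesssim\Lambda E'^2$. Altogether $B^2\lesssim\Lambda E^2+B^2/Q$, which proves (c). ∎

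*Proof for $N=2$.* Take $P_2=P$ and
$$v_1=F_1+F_2^\vee,\qquad v_2=F_2+F_1^\vee.$$
Part (a) is immediate. Reversal exchanges $v_1$ and $v_2$. By (4.3), $|v_1|\asymp|v_2|\asymp\sqrt M$ on the unit circle.

*Step 1: a half-line estimate.* For $x\in\ell^2$, put
$$E_v^2=\sum_k\|v_k(S)x\|^2,\qquad E_F^2=\sum_k\|F_k(S)x\|^2,\qquad\tau=\sqrt M\,\|S^{\lfloor n/2\rfloor}x\|.$$
Both $F_k^\vee$ are divisible by $z^{\lfloor n/2\rfloor}$. Hence $E_F\lesssim E_v+\tau$ and $\|F_2(S)x\|\le E_v+\tau/\sqrt Q$. Proposition 4.3 gives $M\|S^Mx\|^2\lesssim\Lambda E_F^2$.

Apply Lemma 4.1(a) to $F_2$ with $t=M$, $d=2M$ and $l=\lfloor n/(8M)\rfloor\gtrsim\Lambda$. It gives
$$\tau\lesssim\kappa^l\sqrt\Lambda\,(E_v+\tau)+E_v+\tau/\sqrt Q.$$
Thus $\tau\lesssim E_v$ and $E_F\lesssim E_v$. So Proposition 4.3 also holds with $v_k$ in place of $F_k$.

*Step 2: gluing.* Let $\deg h\le2n-2$ and $\|h\|_*^2=\sum_lh_l^2/\min(l+1,2n-1-l)$. By Step 1 and Lemma 2.2, the equation $v_1p_1+v_2p_2=h$ has a solution $p^+$ with coefficients in $[0,\infty)$ and $\|p^+\|^2\lesssim\Lambda\|h\|_*^2$. By reversal, it also has a solution $p^-$ with coefficients in $(-\infty,n-1]$ and the same bound.

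On the unit circle, $p^+-p^-=\chi\,(v_2,-v_1)$, where $\chi=(p_1^+-p_1^-)/v_2\in L^2$. Split $\chi=\chi_++\chi_-$ into nonnegative and negative frequencies. Then
$$p:=p^+-\chi_+(v_2,-v_1)=p^-+\chi_-(v_2,-v_1)$$
is a solution with coefficients in $[0,n-1]$. Since $|v_1|\asymp|v_2|\asymp\sqrt M$, we have $\|p\|\lesssim\|p^+\|+\|p^-\|$. Lemma 2.2 now gives (c). ∎

### 4.4 Proof of the lower bound

*Proof of Theorem 1.1(b).* Let $n_N=\pi Q_0^{5N}/\log Q_0$. Suppose first that $n\ge n_N$, so that $n=Q^{5N}/T$ for some $Q\ge Q_0$.

We mix the polynomials of Proposition 4.4 so that the average in (1.2) does not cost a factor $N$. The Hartley matrix
$$H_{kl}=\cos(2\pi kl/N)+\sin(2\pi kl/N),\qquad1\le k,l\le N,$$
satisfies $H^\top H=NI$ and $|H_{kl}|\le\sqrt2$. Its last column consists of ones. Put $u^k=c\sum_lH_{kl}v_l$. By Proposition 4.4(a), this is a design for a small absolute constant $c>0$. By (2.1) and Proposition 4.4(c),
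$$\frac1N\sum_k\|R_\phi u^k\|^2=c^2E^2\gtrsim\frac{n^2}\Lambda\,\|\phi\|^2_{L^2_{\rho_\triangle}}.$$
Since $Q^5=(nT)^{1/N}$ and $T\ge1$, we have $T\gtrsim1+N^{-1}\log n$. Therefore
$$\lambda_\triangle(u)\gtrsim n^2/\Lambda=n^{2-1/N}T^{1-1/N}\gtrsim\Gamma(n,N).$$

Now let $N\ge3$. Since $\frac1N\sum_ku^k=cv_N$, Proposition 4.4(b) gives $W\ge cn/2$. By (1.1), $\rho\le(n/W)\rho_\triangle$. Hence $\lambda(u)\gtrsim\lambda_\triangle(u)$.

It remains to treat $n<n_N$. As $\Gamma\le n^2$, it suffices to reach the order $n^2$. A design with $N'\le N$ inputs extends to $N$ inputs by repeating it $\lfloor N/N'\rfloor$ times and padding with zeros. This preserves $\rho$ and at worst halves the form (1.2).

If $n\ge n_3$, choose $3\le N'<N$ with $n_{N'}\le n<n_{N'+1}$. Then $n^{1/N'}\lesssim1$, so the design above with $N'$ inputs reaches the order $n^2$. If $n<n_3$, then $n$ is bounded, and the first and last coordinate vectors suffice. ∎

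### 4.5 Limitations

One case is not settled. For $N=2$ and the data-dependent measure $\rho$, we have the upper bound but no matching design. Our two inputs vanish at most positions, so their exploration measure is not dominated by a constant multiple of $\rho_\triangle$.

The constant $Q_0$ is very large. The construction establishes the optimal order and is not a recipe for moderate $n$. Its entries are not all $\pm1$, and we do not know whether sign inputs attain the same order. Finally, the results concern Toeplitz matrices and do not cover integral operators with continuously observed outputs.

## 5 Conclusion

We have determined, up to absolute constants, how well-posed the learning of a Toeplitz kernel can be made with $N\ge3$ bounded inputs, and with $N\ge2$ inputs in the Frobenius norm. Identifiability needs two inputs, while stability of the large-sample order needs about $\log n$. Between these, the best smallest eigenvalue is of order $\Gamma(n,N)$. By Proposition 2.1, its reciprocal is the order of the best worst-case squared error under model error, for the data-adaptive posterior mean and for any other estimator.

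The obstruction lies at the corners of the matrix, where the exploration measure decays. A natural next problem is the optimal order for convolutions on higher-dimensional grids, where that measure decays along faces of every dimension.

## Appendix A The exponential sweep

*Proof of Lemma 4.2.* Choose $m_0\in[Q^2M,Q^2M+1]$ with $m_0(Q-1)/T\in\pi\mathbb Z$. This is possible because $(Q-1)/T\ge\pi$. For $|\theta|\le\pi$, put
$$m(\theta)=m_0e^{T|\theta|}\in[m_0,Qm_0],\qquad\varphi(\theta)=\int_0^\theta m(t)\,dt,\qquad A=\sqrt{Tm}\,e^{i\varphi},\qquad\Sigma=\sqrt{M/m}.$$
Since $\varphi(\pi)\in\pi\mathbb Z$, both $A$ and $\Sigma$ are Lipschitz functions on the circle. Their Fourier coefficients are real, because $m$ is even and $\varphi$ is odd. With $r=\lceil Q^2\rceil$, define
$$a=\sum_{m_0/2\le j\le2Qm_0}\widehat A_jz^j,\qquad s=z^r\sum_{|j|\le r}\widehat\Sigma_jz^j.$$
The supports of $a$ and $sa$ are as claimed.

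*Step 1: the filter $s$.* Direct integration gives
$$\widehat\Sigma_j=\sqrt{\frac M{m_0}}\;\frac{2T\,\big(1-(-1)^jQ^{-1/2}\big)}{\pi(T^2+4j^2)}>0.$$
So the coefficients of $s$ have absolute sum at most $\Sigma(0)\le1/Q$. The omitted coefficients sum to $O(\sqrt{M/m_0}\,T/r)$, while $\Sigma\ge\sqrt{M/(Qm_0)}$. Hence
$$s=z^r\,\Sigma\,\big(1+O(1/Q)\big),\qquad z=e^{i\theta}.\tag{A.1}$$

*Step 2: the sweep $a$.* We have
$$\widehat A_j=\frac1{2\pi}\int_{-\pi}^\pi\sqrt{Tm}\,e^{i\Phi}\,d\theta,\qquad\Phi=\varphi-j\theta,\qquad\Phi'=m-j.$$
Where $|m-j|\ge m/2$, we also have $|m-j|\gtrsim m+|j|$. On each half of $[-\pi,\pi]$ we have $m'=\pm Tm$. So, at such points, the functions $U_1=\sqrt{Tm}/(m-j)$ and $U_2=U_1'/(m-j)$ satisfy
$$|U_1|+|U_1'|\lesssim T^{3/2}m_0^{-1/2},\qquad|U_2|+|U_2'|\lesssim T^{5/2}(m_0+|j|)^{-3/2}.\tag{A.2}$$

If $j\notin[m_0/2,2Qm_0]$, then $|m-j|\ge m/2$ everywhere. Integrate by parts twice. The first integration has no boundary terms, since $U_1e^{i\Phi}$ is continuous on the circle. The second has boundary terms $O(\max|U_2|)$ at $0$ and $\pm\pi$. Thus $|\widehat A_j|\lesssim T^{5/2}(m_0+|j|)^{-3/2}$. These coefficients sum to $O(T^{5/2}m_0^{-1/2})$, while $|A|\ge\sqrt{Tm_0}$. Hence
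$$a=A\,\big(1+O(1/Q)\big).\tag{A.3}$$

If $j\in[m_0/2,2Qm_0]$, we use van der Corput's lemma [12, Ch. VIII, §1.2]. It states that, on an interval where $\Phi$ is smooth with $|\Phi''|\ge\nu$ and $U$ is smooth and monotone, the integral of $Ue^{i\Phi}$ is $O(\nu^{-1/2}\max|U|)$.

The set where $j/2\le m\le2j$ meets each half of $[-\pi,\pi]$ in an interval. There $|\Phi''|=Tm\ge Tj/2$ and $\sqrt{Tm}\le\sqrt{2Tj}$, so this set contributes $O(1)$. On the at most four remaining intervals, one integration by parts and (A.2) give $O(T^{3/2}m_0^{-1/2})=O(1)$.

So $a$ has bounded coefficients, and by Step 1 so does $sa$. This proves (a). By (A.1) and (A.3),
$$sa=\sqrt{TM}\,b\,\big(1+O(1/Q)\big),\qquad b=e^{i(\varphi+r\theta)}.\tag{A.4}$$
Part (b) follows from Step 1, (A.3) and (A.4).

*Step 3: the weighted inequality.* Identify sequences with their Fourier series, and let $\Pi_+$ be the projection onto nonnegative frequencies. Then $g(S)x=\Pi_+(\bar gx)$ for every real polynomial $g$. Extend $\mathcal J$ to $C^1$ functions on the circle by
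$$\mathcal J(X)=\sum_{j\in\mathbb Z}j|X_j|^2=\int\overline X\,(-iX').$$
Then $\mathcal J(X)\le\mathcal J(\Pi_+X)\le\|X\|\,\|X'\|$, and $\sqrt{\mathcal J}$ is a seminorm on the range of $\Pi_+$.

Put $e=\psi+s(S)y$ and $X=e-\bar sy$. Then $\Pi_+X=\psi$, and the frequencies of $X$ lie in $[-2r,Q^4M]$. By (A.1) we have $m|s|^2\lesssim M$, so
$$\mathcal I:=\int m|X|^2\lesssim Q^3M\|e\|^2+M\|y\|^2.\tag{A.5}$$
The function $b$ is unimodular and $C^1$, with $b'=i(m+r)b$. Hence
$$\mathcal J(X)=\mathcal J(\bar bX)+\int(m+r)|X|^2.$$
Since $r\le2m_0$, it follows that
$$\mathcal J(\psi)\le\mathcal J(X)+2r\|X\|^2\le\mathcal J\big(\Pi_+(\bar bX)\big)+O(\mathcal I).\tag{A.6}$$

Write $b=(TM)^{-1/2}sa+\delta$. By (A.4), $\|\delta\|_\infty\lesssim1/Q$. Bernstein's inequality for $sa$ and the formula for $b'$ give $\|\delta'\|_\infty\lesssim Q^3M$. As $\|X'\|\le Q^4M\|X\|$, we obtain
$$\mathcal J\big(\Pi_+(\bar\delta X)\big)\le\|\bar\delta X\|\,\|(\bar\delta X)'\|\lesssim Q^2M\|X\|^2\le\mathcal I.$$
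Finally, $\Pi_+(\overline{sa}\,X)=(sa)(S)\psi$. Substituting in (A.6) gives
$$\mathcal J(\psi)\lesssim\frac{\mathcal J\big((sa)(S)\psi\big)}{TM}+\mathcal I,$$
and (A.5) proves (c). ∎

## References

[1] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson. Query efficient structured matrix learning. arXiv:2507.19290.

[2] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe and M. Tiba. Flat Littlewood polynomials exist. *Ann. of Math.* 192 (2020), 977–1004.

[3] N. K. Chada, Q. Lang, F. Lu and X. Wang. A data-adaptive prior for Bayesian learning of kernels in operators. arXiv:2212.14163.

[4] A. Farina. Simultaneous measurement of impulse response and distortion with a swept-sine technique. *108th Audio Engineering Society Convention*, 2000.

[5] G. D. Forney, Jr. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control* 13 (1975), 493–520.

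[6] E. Fricain, A. Hartmann, W. T. Ross and D. Timotin. An analytic approach to estimating the solutions of Bézout's polynomial identity. arXiv:2310.12734.

[7] M. J. E. Golay. Complementary series. *IRE Trans. Inform. Theory* 7 (1961), 82–87.

[8] D. Halikias and A. Townsend. Structured matrix recovery from matrix-vector products. arXiv:2212.09841.

[9] L. Hörmander. Generators for some rings of analytic functions. *Bull. Amer. Math. Soc.* 73 (1967), 943–949. (Source of the Koszul correction used in Section 4.3.)

[10] F. Lu, Q. Lang and Q. An. Data adaptive RKHS Tikhonov regularization for learning kernels in operators. *Mathematical and Scientific Machine Learning*, PMLR 190 (2022), 158–172.

[11] I. R. Manchester. An algorithm for amplitude-constrained input design for system identification. *IEEE Conference on Decision and Control*, 2009.

[12] E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton University Press, 1993.

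[13] A. Wagenmaker and K. Jamieson. Active learning for identification of linear dynamical systems. arXiv:2002.00495.

[14] J. Wang, F. Lu and Y. Yu. When rough data helps: a phase transition in convergence rates for kernel recovery in integral operators. arXiv:2606.17672.

[15] S. Zhang, X. Wang and F. Lu. Minimax rate for learning kernels in operators. arXiv:2502.20368.
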